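# The Computational Price of State-free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A *state-free* RL algorithm competes with a policy set $\Pi$ without being told the state space, and its regret depends on that space only through the number $S$ of states reachable by $\Pi$. We show that not knowing the reachable states has an exponential computational cost. A learner that is told these states never needs to consult $\Pi$. A state-free learner that consults $\Pi$ through $B$ calls to a classification oracle has minimax regret

$$\min\Big\{T,\ \sqrt{T\,(1+A^H/B)}\Big\}$$

over $T$ episodes, up to factors polynomial in $S$, the number of actions $A$, the horizon $H$ and $\log T$. This holds for both stochastic and adversarial losses, and the lower bound holds even with known deterministic transitions. We also give an explicit policy set, with a linear-time oracle, that admits no polynomial-time state-free algorithm unless $\mathsf{NP}=\mathsf{RP}$.

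## 1 Introduction

Tabular reinforcement learning (RL) algorithms usually take the state space as an input, although much of it may be irrelevant to the policies of interest. Chen, Pacchiano and Zhang (2024) proposed removing this input. Their Definition 3.1 asks that, for every policy set $\Pi$, the regret adapt to the unknown set $\mathcal S^\Pi$ of states reachable by $\Pi$. Their Theorem 6.2 gives regret $\tilde O(H|\mathcal S^\Pi|\sqrt{AT})$, which matched the best adversarial bound then available for a known state space.

This suggests that knowing $\mathcal S^\Pi$ is worth little. Chen et al. identify the unknown transition function as the obstacle, since a learner who knew it could delete the unreachable states in advance. However, their pseudocode handles $\Pi$ one state at a time, whereas most parametric policies share parameters across states and time steps. We ask whether the state-free guarantee can be attained *efficiently* for such sets.

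It cannot, and we determine how much regret each amount of computation buys. We count calls to a cost-sensitive classification oracle for $\Pi$, the standard primitive in contextual bandits. The table omits factors polynomial in $S,A,H,\log T$.

| Learner | Oracle calls | Regret | Source |
|---|---|---|---|
| Told $\mathcal S^\Pi$ | $0$ | $\sqrt T$ | Proposition 4.1 |
| State-free, $\Pi$ a product over layers | $SA$ | $\sqrt T$ | Remark 6.5 |
| State-free, arbitrary $\Pi$ | $B$ | $\min\{T,\sqrt{T(1+A^H/B)}\}$, tight | Theorems 5.1, 6.1 |

Thus a bound of the form $\mathrm{poly}(S,A,H,\log T)\sqrt T$ requires about $A^H$ calls, and that many suffice for every $T$. With polynomially many calls, the worst-case regret is within a polynomial factor of that of a learner who never consults $\Pi$. Theorem 5.3 shows that hardness persists for a simple, fully described policy set.

Chen et al. make no computational claim, so these results limit improvements to their work without contradicting it. The lower bounds use policy sets that couple different layers, and do not apply to the set of all policies.

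Section 3 defines the model and Section 4 explains the difficulties. Section 5 proves the lower bounds, and Section 6 gives the matching algorithm.

## 2 Related Works

**Unknown state spaces.** The closest work is Chen et al. (2024). Earlier, Fruit et al. (2018) studied the statistical effect of unreachable states in average-reward MDPs. For a known state space and unrestricted policies, Li and Tsuchiya (2026) and Zhang (2026) have since reduced the leading adversarial term to the optimal $\tilde O(H\sqrt{SAT})$. We know of no earlier computational lower bound for state-free learning.

**Agnostic policy learning.** Uniform exploration learns a policy set with an $A^H$ factor in the sample size (Kearns et al., 1999). Superpolynomial lower bounds persist under various structural assumptions (Jia et al., 2023; Krishnamurthy et al., 2025; Li et al., 2026). Those bounds are statistical. Our instances can be learned in polynomially many episodes, given unlimited computation.

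**Oracle efficiency.** Classification oracles suffice for contextual bandits (Agarwal et al., 2014). Limits of optimization oracles are known for online learning (Hazan and Koren, 2016), for the OLIVE algorithm (Dann et al., 2018) and for block MDPs (Golowich et al., 2024). In our setting, the comparator lives in a small tabular MDP, and revealing its states removes the hardness.

**Techniques.** Hiding one feasible point among similar ones is a classical device in matroid oracle lower bounds (Jensen and Korte, 1982). Kane et al. (2022) used uniquely satisfiable formulas to prove hardness in RL. Our algorithm uses:

- layerwise policy covers (Du et al., 2019);
- transitions estimated to fixed relative accuracy, as in Li and Tsuchiya (2026);
- a penalty in the spirit of unbalanced UCB (Lattimore, 2015);
- for adversarial losses, EXP4 (Auer et al., 2002), upper occupancy bounds (Jin et al., 2020) and trajectory splitting (Jia et al., 2023).

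## 3 Problem Formulation

**Markov Decision Process.** The state space $\mathcal S$ is finite but arbitrarily large, with layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. The action set $\mathcal A$ has size $A\ge2$, and the transition function $P$ moves between consecutive layers. Losses lie in $[0,1]$ and are observed along the trajectory. They are *stochastic* if each visit to $(s,a)$ draws independently from a fixed distribution. They are *adversarial* if $\ell_1,\dots,\ell_T$ is an arbitrary sequence fixed in advance.

Write $q^\pi(s)$ and $q^\pi(s,a)$ for the visit probabilities of a policy $\pi$, and $\ell_t(\pi)$ for its expected loss in episode $t$.

**State-free RL.** Let $\Pi$ be a nonempty set of deterministic policies, and let $\pi^\star\in\Pi$ minimize $\sum_t\ell_t(\pi)$. Define

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi^\star)\big),\qquad \mathcal S^\Pi=\Big\{s:\max_{\pi\in\Pi}q^\pi(s)>0\Big\},\qquad S=|\mathcal S^\Pi|.$$

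Note that $S\ge H$. A state-free learner knows $\mathcal A,H,T$, but not $\mathcal S$, $\mathcal S^\Pi$ or $S$. We allow it to play policies outside $\Pi$. This strengthens the lower bounds, and our algorithm uses this freedom.

**Oracle access.** In one *call*, the learner submits a finite list of states $x_i$ with cost vectors $c_i\in\mathbb R^{\mathcal A}$. It receives some minimizer of $\sum_i c_i(\pi(x_i))$ over $\Pi$, which it can evaluate anywhere. It has no other access to $\Pi$, and may make at most $B\ge1$ calls in total.

A *path* is a sequence $(s_1,a_1,\dots,s_h,a_h)$, and $\pi$ *agrees* with it if $\pi(s_i)=a_i$ for all $i$. One call, with $c_i(a)=\mathbf 1\{a\ne a_i\}$, *tests* whether some policy in $\Pi$ agrees with a given path.

## 4 Technical challenges

A complicated policy set causes no difficulty when its reachable states are known.

**Proposition 4.1.** *With stochastic losses, a learner given $\mathcal S^\Pi$ attains regret $\tilde O(H^2\sqrt{SAT})$ in polynomial time with no oracle calls.*

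This is standard: run Q-learning on $\mathcal S^\Pi$ and charge the maximal loss for leaving it (Appendix B.3). Any small superset of $\mathcal S^\Pi$ works equally well. A lower bound must therefore do more than make planning over $\Pi$ hard. It must prevent the learner from finding even a small superset of the relevant states.

The upper bound faces a different difficulty. Under stochastic transitions, $\pi^\star$ may reach a state only along rare paths, which a limited number of tests will miss. Discarding that state costs regret linear in $T$. Exploring optimistically beyond it can cost as much as ignoring $\Pi$. The learner must explore the uncertified region at a rate matched to how rarely $\pi^\star$ can enter it.

## 5 Lower bounds for State-free RL

**Theorem 5.1.** *Let $A,H\ge2$ and $T,B\ge1$. For every learner making at most $B$ calls, there is an instance with deterministic transitions, stochastic losses and $S\le AH$ on which*

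$$\mathcal R(T)\ \ge\ \frac1{1440}\min\Big\{T,\ \sqrt{T\,(1+A^{H-2}/B)}\Big\}.$$

*The set $\Pi$ contains an optimal policy. The bound holds even if the learner is given $\mathcal S$, $P$ and the number $S$.*

In particular, regret is linear whenever $TB\le A^{H-2}$. Every reachable state is reached with probability one by some policy in $\Pi$, so passing to the $\epsilon$-reachable states of Chen et al. does not help.

**Proof.** First suppose $A^{H-2}\ge8B$. Let $k$ be the least integer with $A^{k-1}\ge8B$, and put $K=A^{H-k}$. Then $2\le k\le H-1$ and $A^{k-2}<8B$, so

$$K\ge2,\qquad 1+A^{H-2}/B\le9K.\tag{1}$$

*The MDP.* Identify $\mathcal A$ with $\mathbb Z_A$. In layers $1,\dots,k$, the state records the sum of the previous actions. If the first $k$ actions have nonzero sum, the episode continues along a chain with one state per layer, and its last step has loss $1$. If their sum is zero, it enters a complete $A$-ary tree whose states record all actions taken after step $k$.

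The $K$ last-layer pairs of the tree are the *leaves*, indexed by $w\in\mathbb Z_A^{H-k}$. One leaf $w^\star$ has Bernoulli loss with mean $\frac12-\Delta$, where $\Delta=\frac1{10}\min\{1,\sqrt{K/T}\}$. The other leaves have Bernoulli losses with mean $\frac12$. All remaining losses are zero.

*The policy set.* A string $(u,w)\in\mathbb Z_A^k\times\mathbb Z_A^{H-k}$ denotes the policy that plays its $h$-th symbol throughout layer $h$. For a zero-sum string $u^\star$, set

$$\Pi_0=\Big\{(u,w):\sum_hu_h\ne0\Big\},\qquad \Pi=\Pi_0\cup\{(u^\star,w^\star)\}.$$

Only $(u^\star,w^\star)$ enters the tree, and it is optimal. Hence $S=1+A(k-1)+2(H-k)\le AH$, for every choice of $u^\star,w^\star$.

The key fact is that a call, whatever its costs, examines only one candidate for $u^\star$.

**Lemma 5.2.** *Each call determines a string $u\in\mathbb Z_A^k$ such that, unless $u=u^\star$, every correct answer for $\Pi_0$ is correct for $\Pi$.*

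The proof is in Appendix A. We say that the call *names* $u$. Fix an oracle for $\Pi_0$, and let the oracle for $\Pi$ repeat its answer whenever that answer is correct.

*Choosing $w^\star$ and $u^\star$.* Let $N_w$ count visits to leaf $w$. We compare three experiments.

1. Use the oracle for $\Pi_0$ and give all leaves mean $\frac12$. Choose $w^\star$ with $\mathbb E N_{w^\star}\le T/K$. By Markov's inequality, the event $E=\{N_{w^\star}\le3T/4\}$ has probability at least $\frac13$.

2. Lower the mean of $w^\star$ by $\Delta$. The KL divergence of the first experiment from this one is at most $(T/K)\,\mathrm{kl}(\frac12,\frac12-\Delta)\le3\Delta^2T/K\le0.03$. By Pinsker's inequality, $E$ now has probability at least $\frac13-\frac18$. Among the $A^{k-1}\ge8B$ zero-sum strings, choose $u^\star$ that is named with probability at most $\frac18$ in this experiment.

3. Switch to the oracle for $\Pi$. By Lemma 5.2, this experiment coincides with the second until $u^\star$ is named. So $E$ has probability at least $\frac1{12}$.

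The third experiment is our instance. Every trajectory that misses $w^\star$ has mean loss at least $\frac12$, so

$$\mathcal R(T)\ge\Delta\,\mathbb E[T-N_{w^\star}]\ge\frac{\Delta T}{48}=\frac1{480}\min\{T,\sqrt{KT}\}.$$

The theorem follows from (1).

If $A^{H-2}<8B$, take one state per layer, let $\Pi$ contain all deterministic policies, and use the $K=A$ final actions as leaves. Then (1) still holds, and the first two experiments give the bound. ∎

The same bound holds for the optimization oracle used in importance sampling, charged per submitted trajectory (Appendix A.1).

Theorem 5.1 hides part of $\Pi$ behind the oracle. We next consider a set that is fully known. Suppose $A=2$ and each state displays a label in $[m]$. Let $\Pi_{\rm lab}$ consist of the policies $s\mapsto v_{\mathrm{label}(s)}$ for $v\in\{0,1\}^m$. These are linear threshold policies over one-hot features. A call is answered by adding up the costs for each label.

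**Theorem 5.3.** *Suppose that, for some constants $C,\gamma>0$, a randomized learner has regret at most $(mHS)^CT^{1-\gamma}$ against $\Pi_{\rm lab}$ on every labelled MDP with deterministic transitions and losses. If its running time is polynomial in $m,H,S,T$ and the length of the state names, then $\mathsf{NP}=\mathsf{RP}$.*

## 6 Matching regret bound for State-free RL

Throughout this section, let

$$D=1+A^H/B,\qquad n=\lceil\sqrt{DT}\rceil,\qquad L=\log(8T^4).$$

**Theorem 6.1.** *For stochastic losses, and for adversarial losses, there is a state-free learner that makes at most $B$ calls and, on every MDP and policy set, satisfies*

$$\mathcal R(T)\le O\Big(H^2S^4A^3L^2\sqrt{T\,(1+A^H/B)}\Big).$$

*For stochastic losses it uses $\mathrm{poly}(S,A,H)\,(T+B)$ operations outside the oracle.*

We have not optimized the polynomial factor. Together, Theorems 5.1 and 6.1 show that reaching a small constant average regret takes $A^{H/2}$ episodes and calls in total, up to polynomial factors.

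The learner first explores without using the losses. It maintains a set $U$ of states known to be reachable, and a substochastic model $\hat P$ supported on certain *kept* edges $(s,a,s')$. Write $\hat q^\pi$ for visit probabilities under $\hat P$.

**Algorithm 1 (exploration stage).** Start with $U=\{s_1\}$ and $\hat P=0$. For $h=1,\dots,H$, process every pair $(s,a)$ with $s\in U\cap\mathcal S_h$. For the $j$-th pair processed overall:

1. Compute by dynamic programming a policy $\pi_s$ that maximizes $\hat q^\pi(s)$ over all policies.
2. Draw $m_j=\lfloor B/(2j^2)\rfloor$ independent paths ending in $(s,a)$, with probability proportional to the product of $\hat P$ along the path. Test each one. The pair is *certified* if some test succeeds, and *uncertified* otherwise.
3. Play $n$ episodes of the policy $\pi_{s,a}$, which follows $\pi_s$ before layer $h$, plays $a$ in layer $h$, and acts uniformly afterwards. Let $N$ and $M(s')$ count the occurrences of $(s,a)$ and $(s,a,s')$ in this batch.
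4. If the pair is certified and $h<H$, keep each edge with $M(s')\ge16H^2L$. For these edges, set $\hat P(s'|s,a)=M(s')/N$ and add $s'$ to $U$.

The paths in step 2 are sampled backwards in the model and cost no episodes. Splitting the budget by order of arrival follows the way Chen et al. split confidence.

**Proof Highlight.** The lemmas below are proved in Appendix B.

**Lemma 6.2.** *Every possible successor of a certified pair lies in $\mathcal S^\Pi$. Hence $U\subseteq\mathcal S^\Pi$, and Algorithm 1 uses at most $SAn$ episodes and $B$ calls.*

If $SAn>T$, Theorem 6.1 follows from $\mathcal R(T)\le HT$. We therefore assume $SAn\le T$, and define:

- $\tilde P$, the true kernel restricted to kept edges, with visit probabilities $\tilde q^\pi$;
- $F$, the event that a trajectory uses an edge that is not kept, and the first such edge leaves a certified pair;
- $c(x)$, the number of visits to $x$ in Algorithm 1, together with $X=\{x:c(x)>0\}$ and $\phi(x)=1/\max\{1,c(x)\}$;
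- $\varepsilon=1000HS^4A^3L^2D/n$.

For the $j$-th pair, in layer $h$, put $\theta(s,a)=4Lj^2A^{h-1}/B$. Since $j\le SA$,

$$\theta(s,a)\,A^{H-h}\le4L(SA)^2D.\tag{2}$$

**Lemma 6.3.** *With probability at least $1-1/T$, all of the following hold.*

*(a) For every policy $\pi$, $\tilde q^\pi\le3\hat q^\pi$ and $\hat q^\pi\le4\tilde q^\pi$.*

*(b) Every uncertified pair satisfies $\hat q^{\pi^\star}(s,a)\le\theta(s,a)\,\hat q^{\pi_s}(s)$.*

*(c) For every policy $\pi$, $H\Pr^\pi(F)\le\varepsilon$.*

*(d) $\sum_xq^{\pi^\star}(x)\phi(x)\le\varepsilon$.*

Part (b) explains the trade-off. The tests can miss a relative mass of about $A^h/B$ in layer $h$. Following that mass with uniform actions costs a factor $A^{H-h}$. The product is $A^H/B$ in every layer.

The exploration episodes and the failure event contribute at most $HSAn+H$ to the regret. From now on we condition on the event of Lemma 6.3.

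**Stochastic losses.** The MDP *stopped outside $X$* ends an episode on its first entry to a state outside $X$, and charges $H-h+1$ if this happens in layer $h$. In the real MDP, the learner finishes such an episode arbitrarily. We use a count-dependent form of the analysis of Jin et al. (2018).

**Lemma 6.4.** *Consider an MDP stopped outside a known set $X$, with $|X|A\le T^2$ and stochastic per-step losses in $[0,2]$. Over at most $T$ episodes, optimistic Q-learning has expected regret at most*

$$71\sqrt{H^3L}\ \mathbb E\sum_{x\in X,\,a}\sqrt{N(x,a)}+19H^2$$

*against the best of all policies, where $N(x,a)$ is its final visit count.*

In the remaining episodes, run this algorithm with $\phi(x)$ added to the loss at each $x\in X$. By Lemma 6.3(d), stopping and penalties together raise the loss of $\pi^\star$ by at most $H\varepsilon$ per episode. The learner's real loss is at most its modified loss minus the penalties it pays. Its regret in this stage is therefore at most

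$$\mathbb E\sum_{x\in X,\,a}\Big(71\sqrt{H^3L\,N(x,a)}-\frac{N(x,a)}{c(x)}\Big)+19H^2+H\varepsilon T.$$

Each summand is at most $71^2H^3L\,c(x)/4$, and $\sum_xc(x)\le HSAn$. The total is $O(H^4SA^2Ln+H\varepsilon T)$, which gives Theorem 6.1 because $H\le S$. Dynamic programming and path sampling take place on $U$, and Q-learning uses $O(HA)$ operations per episode. This gives the running time.

**Adversarial losses.** We replace Q-learning by exponential weights, as described in Appendix B.4. This stage makes no oracle calls, but we do not claim that it runs in polynomial time.

**Remark 6.5.** Suppose $\Pi=\Pi_1\times\dots\times\Pi_H$, with arbitrary constraints within each layer. A path visits one state per layer, and every kept edge leaves a certified pair. So every drawn path ending in $(s,\pi^\star(s))$ passes its test. With one test per pair, Lemma 6.3(b) holds with $\theta=0$, and the rest of the proof applies with $D=1$. Thus $SA$ calls give regret $\mathrm{poly}(S,A,H,\log T)\sqrt T$. The exponential cost arises only from coupling across layers.

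## 7 Conclusion

Knowing the reachable states replaces about $A^H$ oracle calls, and a smaller budget $B$ multiplies the worst-case regret by about $\sqrt{A^H/B}$. Efficient state-free learning therefore needs structure in the policy set or a stronger oracle. The optimal polynomial factors remain open, as does an adversarial learner on this trade-off with running time $\mathrm{poly}(S,A,H)(T+B)$.

## A Omitted proofs of Section 5

### A.1 Proof of Lemma 5.2

Let $C_h(a)$ be the total cost of action $a$ over the submitted states in layer $h$. A string $v$ then costs $\sum_hC_h(v_h)$. For $h\le k$, let $u_h$ be the least minimizer of $C_h$.

Suppose $u^\star_h\ne u_h$ for some $h\le k$. Replacing $u_h^\star$ by $u_h$ in $(u^\star,w^\star)$ does not increase the cost. It also makes the sum nonzero, so the new policy lies in $\Pi_0$. Hence the minima over $\Pi_0$ and $\Pi$ coincide. ∎

*Trajectory oracles.* Suppose the learner may also minimize $\sum_ic_i\mathbf 1\{\pi\text{ agrees with }\tau_i\}$ for a list of paths $\tau_i$, at one unit of budget per path. Let each path with at least $k-1$ actions name the unique zero-sum string that starts with its first $k-1$ actions. If no path names $u^\star$, then changing $u_k^\star$ gives a policy in $\Pi_0$ that agrees with exactly the same listed paths. The two minima again coincide, and the proof of Theorem 5.1 is unchanged.

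### A.2 Proof of Theorem 5.3

We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with probability at least $\frac12$, then $\mathsf{NP}=\mathsf{RP}$.

Given a formula with $m$ variables and $r$ clauses, let $H=3r+m$. The first $3r$ layers correspond to the occurrences of literals, clause by clause. Each such layer is labelled by the variable of its literal, and the action is read as a value for that variable. The state stores two bits: whether all earlier clauses were satisfied, and whether the current clause is satisfied so far.

If some clause fails, the episode continues along a chain with arbitrary labels and final loss $1$. Otherwise it enters a complete binary tree with $m$ layers, of which the $i$-th has label $i$. There, the final loss is $0$ if the $m$ actions form a satisfying assignment, and $1$ otherwise. All other losses vanish. State names have polynomial length, and each step can be simulated in polynomial time.

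A policy $v\in\Pi_{\rm lab}$ enters the tree exactly when $v$ satisfies the formula. For a uniquely satisfiable formula, therefore, $S\le12r+2m\le4H$ and $\pi^\star$ has loss zero.

Run the learner for $T=\lceil(2(4mH^2)^C)^{1/\gamma}\rceil$ episodes, cutting it off at its polynomial time bound for $S\le4H$. Its expected total loss is at most $T/2$. With probability at least $\frac12$, some episode therefore has loss zero, and its last $m$ actions are the satisfying assignment. ∎

## B Omitted proofs of Sections 4 and 6

### B.1 Proof of Lemma 6.2

Kept edges have been observed, so they have positive true probability. If $\pi\in\Pi$ agrees with a path of kept edges ending in $(s,a)$, then $q^\pi(s,a)>0$. Every possible successor of $(s,a)$ is then in $\mathcal S^\Pi$. Thus $U\subseteq\mathcal S^\Pi$ and at most $SA$ pairs are processed. The number of calls is at most $\sum_jB/(2j^2)\le B$. ∎

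### B.2 Proof of Lemma 6.3

By Bernstein's inequality, a binomial variable $Y$ with mean $y$ satisfies $|Y-y|\le\sqrt{2yL}+L$ with probability at least $1-2e^{-L}$. This implies

$$|\sqrt Y-\sqrt y|\le2\sqrt L.\tag{3}$$

For each processed pair, condition on the preceding history. Require (3) for the following variables, for all $s',x\in\mathcal S^\Pi$:

- $M(s')$ conditionally on $N$, with mean $NP(s'|s,a)$;
- $M(s')$, with mean $nq^{\pi_s}(s)P(s'|s,a)$;
- the number of visits to $x$ in the batch, with mean $nq^{\pi_{s,a}}(x)$.

Let $p$ be the probability that a path drawn in step 2 agrees with $\pi^\star$. Also require that the pair is certified if $pm_j>L$, which fails with probability at most $e^{-L}$. The total failure probability is at most $7S^2Ae^{-L}\le1/T$.

**(a)** On a kept edge, dividing (3) by $\sqrt{M(s')}\ge4H\sqrt L$ gives $|\sqrt{P/\hat P}-1|\le1/(2H)$. Multiply along paths and use $(1+\frac1{2H})^{2H}\le3$ and $(1-\frac1{2H})^{2H}\ge\frac14$.

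By the choice of $\pi_s$, it follows that every policy $\pi$ and every $s\in U$ satisfy

$$\tilde q^\pi(s)\le3\hat q^{\pi_s}(s)\le12q^{\pi_s}(s).\tag{4}$$

**(b)** The paths ending in $(s,a)$ have total weight $A^{h-1}\hat q^{\rm unif}(s)\le A^{h-1}\hat q^{\pi_s}(s)$, where "unif" is the uniform policy. Those that agree with $\pi^\star$ have weight $\hat q^{\pi^\star}(s,a)$. Hence

$$\hat q^{\pi^\star}(s,a)\le pA^{h-1}\hat q^{\pi_s}(s).$$

For an uncertified pair, $p(m_j+1)\le L+1\le2L$, so $p\le4Lj^2/B$.

**(c)** Consider a positive-probability edge that leaves a certified pair and is not kept. Its endpoint is in $\mathcal S^\Pi$ by Lemma 6.2, and (3) gives $nq^{\pi_s}(s)P(s'|s,a)\le36H^2L$. Summing over such edges and using (4),

$$\Pr\nolimits^\pi(F)=\sum\tilde q^\pi(s)\,\pi(a|s)\,P(s'|s,a)\le432H^2S^2L/n.\tag{5}$$

This proves (c), since $H\le S$.

**(d)** Let $\mu(x)=\sum q^{\pi_{s,a}}(x)$, summed over processed pairs. Outside $F$, a trajectory of $\pi^\star$ can reach $x$ in two ways.

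First, it may use only kept edges. Then $x\in U$, and by (4) this has probability at most $12\mu(x)$.

Second, it may follow kept edges to an uncertified pair $(s,a)$ in an earlier layer $h$. By (a) and (b), it reaches this pair in this way with probability at most $12\theta(s,a)q^{\pi_s}(s)$. From there, its probability of reaching $x$ is at most $A^{H-h}$ times that of the uniform policy. By (2), the contribution of this pair is at most $48L(SA)^2D\,q^{\pi_{s,a}}(x)$.

Adding the two cases gives

$$\Pr\nolimits^{\pi^\star}(x\text{ is visited},\,F^c)\le60L(SA)^2D\,\mu(x).$$

For $x\in\mathcal S^\Pi$, squaring (3) and summing over batches gives $n\mu(x)\le2c(x)+8SAL$. Hence $\mu(x)\phi(x)\le10SAL/n$. Since $\pi^\star$ stays in $\mathcal S^\Pi$ and $\phi\le1$, we conclude with (5) that

$$\sum_xq^{\pi^\star}(x)\phi(x)\le H\Pr\nolimits^{\pi^\star}(F)+600S^4A^3L^2D/n\le\varepsilon.\qquad∎$$

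### B.3 Proofs of Lemma 6.4 and Proposition 4.1

We follow Jin et al. (2018), keeping the visit counts in the final bound. Let

$$\alpha_k=\frac{H+1}{H+k},\qquad\alpha_k^i=\alpha_i\prod_{j=i+1}^k(1-\alpha_j),\qquad b_k=4\sqrt{H^3L/k}.$$

For $k\ge1$ we have $\sum_{i=1}^k\alpha_k^i=1$, and their Lemma 4.1 states

$$\frac1{\sqrt k}\le\sum_{i=1}^k\frac{\alpha_k^i}{\sqrt i}\le\frac2{\sqrt k},\qquad\sum_{i=1}^k(\alpha_k^i)^2\le\frac{2H}k,\qquad\sum_{k\ge i}\alpha_k^i=1+\frac1H.$$

Initialize $Q=0$, let $V(x)=\max\{0,\min_aQ(x,a)\}$, and fix $V$ to its true value wherever the episode ends. Play greedily. On the $k$-th visit to $(x,a)$, with loss $g$ and successor $x'$, update

$$Q(x,a)\leftarrow(1-\alpha_k)Q(x,a)+\alpha_k\big(g+V(x')-b_k\big).$$

Then $V\in[0,2H]$ always. Let $Q^\circ,V^\circ$ be the optimal values, and let $V_t$ be the estimate at the start of episode $t$. After $k\ge1$ visits, in episodes $t_1,\dots,t_k$,

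$$(Q^\circ-Q)(x,a)=\sum_{i=1}^k\alpha_k^i\big[(V^\circ-V_{t_i})(x_i')+\zeta_i+b_i\big].$$

Here $\zeta_i=Q^\circ(x,a)-g_i-V^\circ(x'_i)$ are martingale differences bounded by $2H$. By Azuma's inequality, $|\sum_i\alpha_k^i\zeta_i|\le b_k$ for all $x,a,k$, except with probability $2T^3e^{-L}\le1/T$. On this event $\sum_i\alpha_k^i(\zeta_i+b_i)\in[0,3b_k]$, and induction gives $V_t\le V^\circ$.

At the layer-$h$ pair $(x,a)$ of episode $t$, put $\delta_h^t=(V^{\pi_t}-V_t)(x)$ and $\psi_h^t=(V^\circ-V_t)(x)\le\delta_h^t$. Both are zero once the episode has ended. Conditioning on the history up to this step,

$$\delta_h^t=\big[Q^\circ(x,a)-V_t(x)\big]+\mathbb E\big[\delta_{h+1}^t-\psi_{h+1}^t\mid\text{history}\big].$$

If $(x,a)$ has been visited $k$ times before, then on the Azuma event the first bracket is at most $\beta_k+\sum_i\alpha_k^i\psi_{h+1}^{t_i}$, where $\beta_0=2H$ and $\beta_k=3b_k$. The sum of these brackets over $t$ is thus at most $Z_h+(1+\frac1H)\sum_t\psi_{h+1}^t$, where $Z_h$ is the sum of the $\beta$ terms in layer $h$. Off the event, this inequality fails by at most $6HT$. Hence

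$$\mathbb E\sum_t\delta_h^t\le\mathbb EZ_h+6H+\Big(1+\frac1H\Big)\mathbb E\sum_t\delta_{h+1}^t.$$

A pair visited $N$ times contributes at most $26\sqrt{H^3LN}$ to $Z_h$. The regret equals $\mathbb E\sum_t(\delta_1^t-\psi_1^t)$, and $\mathbb E\sum_t\psi_1^t\ge-2H$. Unrolling the recursion with $(1+1/H)^H\le e$ proves the lemma. ∎

In Section 6, the size condition holds because $|X|\le HSAn\le HT$ and $HA\le T$.

For Proposition 4.1, the claim is trivial if $SA>T$. Otherwise take $X=\mathcal S^\Pi$. Stopping leaves the loss of $\pi^\star$ unchanged and can only overestimate the learner's loss. The claim follows from Lemma 6.4 and $\sum\sqrt{N(x,a)}\le\sqrt{SAHT}$. ∎

### B.4 Proof of Theorem 6.1 for adversarial losses

We continue on the event of Lemma 6.3. Off that event, the learner plays arbitrarily if the expert set below is empty.

**Experts.** Fix a default action. An *expert* is a deterministic policy that plays the default outside $X$ and has $\hat q^\pi(s,a)\le\theta(s,a)$ at every uncertified pair. An expert that departs from the default at $k$ states gets initial weight $(2A|X|)^{-k}$. These weights sum to at most $2$.

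Let $\pi^\dagger$ equal $\pi^\star$ on $X\cap\mathcal S^\Pi$ and the default elsewhere. Since $U\subseteq X\cap\mathcal S^\Pi$, Lemma 6.3(b) shows that $\pi^\dagger$ is an expert. Its normalized initial weight is at least $e^{-SL}$. By Lemma 6.3(d), $\pi^\star$ leaves $X$ with probability at most $\varepsilon$, so $\ell_t(\pi^\dagger)\le\ell_t(\pi^\star)+H\varepsilon$.

**Pieces.** A *piece* $z$ is either a certified pair, or an uncertified pair followed by a continuation to the end of the episode. Let $\ell_t(z)$ be its total loss. Let $\nu(z)$ be the product of the true transition probabilities inside it, with $\nu=1$ for a single pair. If $z$ starts at $(s,a)$, put

$$r^\pi(z)=\tilde q^\pi(s,a)\,\mathbf 1\{\pi\text{ plays all the actions of }z\}.$$

An episode *contains* $z$ if it reaches $s$ by kept edges and then follows $z$. This has probability $\nu(z)r^\pi(z)$. The contained pieces are disjoint, and outside $F$ they cover the trajectory. By Lemma 6.3(c),

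$$\ell_t(\pi)-\varepsilon\le\sum_z\nu(z)r^\pi(z)\ell_t(z)\le\ell_t(\pi).\tag{6}$$

For an uncertified starting pair in layer $h$, the values $\nu(z)$ sum to $A^{H-h}$. Restricted to pieces whose actions a fixed expert plays, they sum to at most $1$.

**Algorithm.** Let $N_t(s,a)$ be the number of visits in this stage before episode $t$, and let $N_t^+=\max\{1,N_t\}$. Let $\mathcal P_t$ consist of the substochastic kernels on kept edges that are within $\sqrt{L/N_t^+}$ of this stage's empirical frequency on each kept edge, taking that frequency to be $0$ at unvisited pairs.

Define $\underline r_t^\pi$ and $\bar r_t^\pi$ as the minimum and maximum of $r^\pi$ when $\tilde P$ is replaced by a member of $\mathcal P_t$. A superscript $p$ denotes an average over the current distribution $p_t$ on experts. Draw $\pi_t\sim p_t$, and set

$$\hat\ell_t(\pi)=\sum_{z\text{ contained in episode }t}\frac{\underline r_t^\pi(z)}{\bar r_t^p(z)}\,\ell_t(z),\qquad p_{t+1}(\pi)\propto p_t(\pi)\,e^{-\hat\ell_t(\pi)/n},$$

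with $0/0=0$.

By Hoeffding's inequality, $\tilde P\in\mathcal P_t$ for all $t$ except with probability $2S^2ATe^{-2L}\le1/T$. We analyze the episodes before the first violation. Whether an episode is among these is determined by its past, and the other episodes cost at most $H$ in expectation. Write $\mathbb E_t$ for expectation given the past.

**Bias.** Since $\underline r_t\le r\le\bar r_t$, (6) gives $\mathbb E_t\hat\ell_t(\pi^\dagger)\le\ell_t(\pi^\dagger)$.

Replacing the kernel one layer at a time shows that each visit probability under a member of $\mathcal P_t$ differs from $\tilde q^\pi$ by at most

$$d_t(\pi)=2S\sqrt L\sum_{(s,a)\text{ certified}}\frac{\tilde q^\pi(s,a)}{\sqrt{N_t^+(s,a)}}.$$

Using (6) and $r^p(1-\underline r_t^p/\bar r_t^p)\le\bar r_t^p-\underline r_t^p$, we get

$$\mathbb E_t\big[\ell_t(\pi_t)-\langle p_t,\hat\ell_t\rangle\big]\le\varepsilon+H\sum_z\nu(z)\big(\bar r_t^p-\underline r_t^p\big)(z)\le\varepsilon+2HSA\,\mathbb E_td_t(\pi_t).$$

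Over $N$ visits to one pair, the values $(N_t^+)^{-1/2}$ sum to at most $3\sqrt N$. By Cauchy–Schwarz, $\mathbb E\sum_td_t(\pi_t)\le6S\sqrt{LSAHT}$.

**Second moment.** The contained pieces have total loss at most $H$, so Cauchy–Schwarz gives

$$\hat\ell_t(\pi)^2\le H^2\sum_{z\text{ contained}}\big(\underline r_t^\pi(z)/\bar r_t^p(z)\big)^2.$$

By Lemma 6.3(a), every expert has $r^\pi(z)\le3\theta(s,a)$ on pieces that start at an uncertified pair $(s,a)$. Together with (2), this yields

$$\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le H^2\sum_z\nu(z)\max_{\text{experts }\pi}r^\pi(z)\le12H^2L(SA)^3D.$$

**Conclusion.** For nonnegative losses, exponential weights with rate $1/n$ satisfies

$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(\pi^\dagger)\big)\le nSL+\frac1{2n}\sum_t\langle p_t,\hat\ell_t^2\rangle.$$

The regret of this stage is therefore at most

$$nSL+\frac{6H^2L(SA)^3DT}{n}+12HS^2A\sqrt{LSAHT}+(H+1)\varepsilon T+H.$$

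With $n=\lceil\sqrt{DT}\rceil$, this is $O(H^2S^4A^3L^2\sqrt{DT})$. ∎
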